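# How Many Rounds Does Distributed Learning with Weak Sparsity Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed linear regression when the coefficient vector lies in an $\ell_q$ ball, $0<q\le1$, and the observations are drawn independently on $m$ machines. In high dimensions we determine the minimax risk for every number of communication rounds, up to logarithmic factors. The upper bound is attained by the shifted $\ell_1$ method of Wang, Kolar, Srebro and Zhang, with a few forwarded observations. The lower bound holds for arbitrary bit-limited protocols, for well-conditioned Gaussian designs, and for a growing number of rounds. On the $\ell_1$ ball, $n$ machines with $n$ observations each need $\log_2(\log n/\log\log n)\pm O(1)$ rounds to reach the centralized rate. This number is the same with and without an eigenvalue condition.

## 1 Introduction

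Consider the linear model

$$y=\langle \mathbf x,\beta^*\rangle+\epsilon,\qquad \mathbf x\in\mathbb R^p,\qquad \Sigma=\mathbb E\,\mathbf x\mathbf x^T\ \text{unknown}.\tag{1.1}$$

Each of $m$ machines holds $n$ independent observations, and $N=mn$. Wang et al. (2016) proposed the EDSL method, in which workers return gradients and the master solves a shifted lasso problem. They showed that it reaches the centralized error in $O(\log m)$ rounds if $\beta^*$ is $s$-sparse, restricted strong convexity holds, and $n\gtrsim s^2\log p$. They asked whether the assumptions and the sample size requirement can be weakened while communication stays low.

Weak sparsity is a demanding test of this question. On the unit $\ell_q$ ball the centralized rate is $(\log p/N)^{1-q/2}$ (Raskutti et al., 2011), and the effective sparsity is $s=(N/\log p)^{q/2}$. For $q=1$, the requirement $n\gtrsim s^2\log p$ becomes $n\gtrsim N$, so the master would need a constant fraction of all the data. We show that this requirement can be removed, and we find the number of rounds that any method must then use.

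Machine 1 is the master. In each round of a *$(T,b)$ protocol*, the master broadcasts a message, and then all workers simultaneously reply with at most $bp$ bits each. After $T$ rounds the master outputs $\widehat\beta$. Local computation and shared randomness are unrestricted, and $b$ is an integer with $1\le b\le n$. Exchanging gradients corresponds to $b\asymp\log(Np)$.

**Notations** We write $\|v\|_\Sigma^2=v^T\Sigma v$, $[n]=\{1,\dots,n\}$, and $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|_{\psi_2}$ is the subgaussian Orlicz norm. The letters $c,C,C_0,C_1,\dots$ denote absolute constants, except that $c$ also indexes blocks in the lower bound.

### 1.1 Overview of main results

Put

$$a=1-\frac q2,\qquad h=n+mb,\qquad E_0=n^{-a},\qquad E_t=(E_{t-1}/h)^a .\tag{1.2}$$

When $p$ exceeds a fixed power of $N$, the minimax value of $\|\widehat\beta-\beta^*\|_\Sigma^2$ over $(T,b)$ protocols is

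$$\max\{N^{-a},\,E_T\},\qquad E_T=n^{-a^{T+1}}\,h^{-(a+a^2+\dots+a^T)},$$

up to a factor polynomial in $T$ and $\log p$. This has three consequences.

- For all $q$, $m$ and $n$ covered by Theorem 3.3, $\log_2\log N+O(1)$ rounds reach the centralized rate up to logarithmic factors. For $q=1$ no eigenvalue condition is needed.
- For $q=1$ and $m=n$, no constant number of rounds suffices for any protocol.
- The number of rounds is not monotone in $m$. It peaks at $m=n$.

| Class | Machines | Rounds necessary and sufficient |
|---|---|---|
| $\ell_1$ ball | $m=n^\zeta$, $0<\zeta<1$ | $\lceil\log_2\frac1{1-\zeta}\rceil$ |
| $\ell_1$ ball | $m=n$ | $\log_2\frac{\log n}{\log\log n}\pm O(1)$ |
| $\ell_1$ ball | $m=n^\zeta$, $\zeta>1$ | $\lceil\log_2\frac{2\zeta-1}{\zeta-1}\rceil$ |
| $\ell_q$ ball, $q<1$ | $m=n$ | $\min\{T:a+\dots+a^T\ge1\}$ |

Table 1: Rounds needed to match the centralized rate up to polylogarithmic factors, with $p\,\mathrm{polylog}(N)$ bits per message and $p$ a large power of $N$.

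### 1.2 Related Work

The shifted loss goes back to Shamir et al. (2014). It was developed for statistical estimation by Wang et al. (2016), Jordan et al. (2019) and Fan et al. (2023). Lee et al. (2017) average debiased estimators in one round, under a limit on the number of machines. Sun et al. (2022) avoid local sample size conditions with a first-order method that takes logarithmically many rounds under restricted strong convexity. Acharya et al. (2019) study total communication for norm-bounded linear models. Pooling a pilot sample on the master is a known device (see Pan et al., 2022), and our analysis of the lasso on $\ell_q$ balls follows Negahban et al. (2012).

The lower bounds of Shamir (2014), Braverman et al. (2016) and Dagan and Shamir (2018) limit the total number of bits. They do not separate $T$ rounds from $T+1$. The multi-round bounds of Arjevani and Shamir (2015) restrict the form of local computation, and those of Woodworth et al. (2018, 2021) restrict access to an oracle. We know of no earlier multi-round lower bound for weakly sparse regression that covers arbitrary protocols on independent data. Doubly logarithmic round counts arise for different reasons in batched stochastic optimization (Duchi et al., 2018).

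Our hard instance combines the tridiagonal chains of optimization lower bounds with pointer chasing (Nisan and Wigderson, 1993). The sequential likelihood factorization in Appendix A.5 is a discrete form of the Föllmer process (see Lehec, 2013).

## 2 Methodology

We modify EDSL in three ways. Each round uses a fresh batch, workers forward a few covariate vectors, and iterates are kept in the unit $\ell_1$ ball. Let $\mathcal L=\log(Np)$ and

$$\Gamma=C_1(T+1)\mathcal L^2,\qquad u_0=\frac1n,\qquad u_t=\max\Big\{\frac1N,\frac{E_{t-1}}h\Big\},\qquad\lambda_t^2=\Gamma^{2/q}u_t .$$

Given a gradient $g$ and a second moment matrix $\widetilde\Sigma$, the master computes

$$\widehat\beta_t=\arg\min_{\|\beta\|_1\le1}\ \langle g,\beta-\widehat\beta_{t-1}\rangle+\tfrac12\|\beta-\widehat\beta_{t-1}\|_{\widetilde\Sigma}^2+\lambda_t\|\beta\|_1.\tag{2.1}$$

**Algorithm 1: EDSL with forwarded observations.**

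1. Each machine forms batches $0,\dots,T$ of size $n'=\lfloor n/(T+1)\rfloor$.
2. The master sets $\widehat\beta_{-1}=0$ and solves (2.1) for $t=0$, computing $g$ and $\widetilde\Sigma$ from its own batch 0.
3. For $t=1,\dots,T$:
   - The master broadcasts $\widehat\beta_{t-1}$.
   - Each worker returns the gradient of its average loss $\frac12(y-\langle\mathbf x,\beta\rangle)^2$ on batch $t$ at $\widehat\beta_{t-1}$. It also sends $\min\{n',\lfloor cb/\mathcal L\rfloor\}$ covariate vectors from that batch.
   - The master solves (2.1). Here $g$ is the average of all $m$ gradients, and $\widetilde\Sigma$ is computed from the master's batch $t$ and the forwarded vectors.

Transmitted numbers are clipped at $C\mathcal L$ and rounded toward zero to multiples of $(Np)^{-3}$. For $b\ge C\mathcal L$ each message then has at most $bp$ bits.

## 3 Theoretical Results

**Assumption 3.1.** *The vector $\mathbf x$ has mean zero, $\Sigma_{jj}\le1$, and $\|\langle\mathbf x,v\rangle\|_{\psi_2}\le2\|v\|_\Sigma$ for all $v$. The noise is independent of $\mathbf x$, has mean zero, and satisfies $\|\epsilon\|_{\psi_2}\le2$. Moreover, $\|\beta^*\|_q\le1$.*

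**Assumption 3.2.** *$\Sigma\succeq I/2$.*

**Theorem 3.3.** *Suppose Assumption 3.1 holds, and also Assumption 3.2 if $q<1$. Let $n\ge C(T+1)\mathcal L$ and $b\ge C\mathcal L$. With probability at least $1-1/p$, Algorithm 1 satisfies*

$$\|\widehat\beta_T-\beta^*\|_\Sigma^2\le C\,\Gamma^{2/q-1}\max\{N^{-a},E_T\}.$$

Call a model *regular Gaussian* if $(\mathbf x,y)$ is centered Gaussian, $\Sigma_{jj}=1$, $I/2\preceq\Sigma\preceq3I/2$, and the noise variance is at most 1. For the lower bounds, let

$$L=T+1,\qquad\Lambda=C_0L^3\log p,\qquad H_1=n,\qquad H_\ell=h\quad(\ell\ge2).$$

Our main result hides a coefficient vector with $L$ prescribed scales.

**Theorem 3.4.** *Let $T\ge0$, $n\ge\log p$ and $p\ge C_0L^5N^9$. Let $\tau_0=1$, and let $\tau_1,\dots,\tau_L>0$ and integers $k_1,\dots,k_L$ satisfy*

$$\Lambda H_\ell\,(\tau_\ell/\tau_{\ell-1})^2\le k_\ell\le H_\ell.\tag{3.1}$$

*For every $(T,b)$ protocol there is a regular Gaussian model with the following properties. The support of $\beta^*$ consists of $L$ disjoint groups, where group $\ell$ has $k_\ell$ entries of magnitude $\tau_\ell/\sqrt{k_\ell}$. With probability at least $0.9$,*

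$$\|\widehat\beta-\beta^*\|_\Sigma^2\ge\tau_L^2/4 .$$

*This remains true if the master's data are public and workers hear all earlier messages.*

Choosing the scales to fit the $\ell_q$ ball matches Theorem 3.3.

**Theorem 3.5.** *Let $T\ge0$, $n\ge\Lambda^2$ and $p\ge C_0L^5N^9$. For every $(T,b)$ protocol there is a regular Gaussian model with $\|\beta^*\|_q\le1$ such that, with probability at least $0.9$,*

$$\|\widehat\beta-\beta^*\|_\Sigma^2\ge\tfrac14(2L\Lambda)^{-4/q}\max\{N^{-a},E_T\}.$$

### 3.1 Sketch of Proof

We describe the construction for Theorem 3.4 and state the lemmas. All proofs are in the Appendix.

Divide the coordinates into $L$ layers. Layer $\ell$ has $k_\ell$ blocks of $d_\ell=\lfloor p/(Lk_\ell)\rfloor$ coordinates. Leftover coordinates are independent standard normals. Draw $\theta_\ell\in[d_\ell]^{k_\ell}$ uniformly and independently. Let $\mathbf u_\ell$ be the unit vector in layer $\ell$ with entry $k_\ell^{-1/2}$ at position $\theta_{\ell,c}$ of each block $c$.

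To generate one observation, draw independent standard normal scalars $y,g_0,\dots,g_L$ and vectors $w_1,\dots,w_L$. Put

$$z_0=\frac{y+g_0}{\sqrt2},\qquad z_\ell=\frac{\langle w_\ell,\mathbf u_\ell\rangle+g_\ell}{\sqrt2}.$$

Given these, draw independently

$$\xi_\ell\sim\mathcal N\big(\rho_\ell z_{\ell-1}\mathbf u_\ell,\ I-\rho_\ell^2\mathbf u_\ell\mathbf u_\ell^T\big),\qquad\text{and set}\qquad\mathbf x_\ell=\frac{\xi_\ell+w_\ell}{\sqrt2}.\tag{3.2}$$

**Lemma 3.6.** *There are numbers $0<\rho_\ell\le2\sqrt2\,\tau_\ell/\tau_{\ell-1}<1/2$, not depending on $\theta$, for which (3.2) is regular Gaussian with $\beta^*=\sum_\ell(-1)^{\ell-1}\tau_\ell\mathbf u_\ell$.*

To find layer $\ell+1$, a protocol needs information about the values of $z_\ell$. Workers cannot supply much of it until they know $\theta_\ell$. The difficulty is that their posterior for $\theta_\ell$ can be far from uniform in total variation. We show that it is nevertheless nearly uniform one block at a time.

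Let $M_r(z,g)$ be the density at $g$ of $\mathcal N(rz,(1-r^2)I_n)$ relative to $\gamma_n$. This kernel is symmetric in $z$ and $g$. For a probability measure $\nu$ on $\mathbb R^n$, put

$$x_\nu(g)=\int\min\{M_r(z,g),2\}\,\nu(dz).$$

For $x\in[0,2]^m$ with product $P=\prod_ix^i$, define the truncated product

$$\varphi(x)=\min\{P,\,2,\,(2P-\tfrac12)_+\}\cdot\min\{1,\,(4\min_ix^i-1)_+\}.$$

Then $\varphi\le\min\{P,2\}$. It vanishes unless $P>1/4$ and all $x^i>1/4$. It equals $P$ if $P\in[1/2,2]$ and all $x^i\ge1/2$.

Let $\mathcal F_r$ be the class of functions on $(\mathbb R^n)^m$ of the form

$$F(g^1,\dots,g^m)=\varphi\big(x_{\nu_1}(g^1),\dots,x_{\nu_m}(g^m)\big)\,\frac{x_{\nu'}(g^j)}{x_{\nu_j}(g^j)},\tag{3.3}$$

where $j\in[m]$ and $\nu_1,\dots,\nu_m,\nu'$ are arbitrary probability measures. The next lemma bounds the size of this class. It lets us handle posteriors that depend on the data in any way.

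**Lemma 3.7.** *Every $F\in\mathcal F_r$ satisfies $0\le F\le16$ and $\int F\,d\gamma_{mn}\le1$. For any points $g_1,\dots,g_d$ and independent standard normals $\zeta_v$,*

$$\mathbb E\sup_{F\in\mathcal F_r}\Big(\sum_{v\le d}\zeta_vF(g_v)\Big)^2\le CN^4d .$$

The truncation loses almost nothing when the posterior has bounded density.

**Lemma 3.8.** *Suppose $n\ge\log p$, $p\ge8$, and $\nu_1\otimes\dots\otimes\nu_m$ has density at most $e^K$ relative to $\gamma_{mn}$. If $8(\log p)\,r^2(K+n)\le1/40$, then*

$$\int\varphi\big(x_{\nu_1}(g^1),\dots,x_{\nu_m}(g^m)\big)\,d\gamma_{mn}\ge1-6\sqrt m/p .$$

For the induction, we let each machine observe $y$ and all $\xi_\ell,w_\ell$ in its sample, but not the $g_\ell$. We fix all randomness of the protocol, together with the leftover coordinates. Stacking the $n$ observations of machine $i$ gives matrices $\xi^i_\ell,W^i_\ell$ and vectors $y^i,g^i_\ell,Z^i_\ell\in\mathbb R^n$. Put $O_0^i=(y^i,g_0^i)$ and $O^i_\ell=(W^i_\ell,g^i_\ell)$. Omitting the superscript means all machines.

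Let $\Pi_t$ consist of everything the master observes in its own sample and all worker messages from the first $t$ rounds. Let $\mathbb P_\ell$ be the joint law of $\theta$ and all variables when $\rho_{\ell+1},\dots,\rho_L$ are replaced by zero. Thus $\mathbb P_L$ is the true law. Define

$$\mathcal G_\ell=\sigma\big(\theta_1,\dots,\theta_{\ell-1};\ \Pi_{\ell-1};\ O_0,\dots,O_{\ell-2};\ \xi_1,\dots,\xi_\ell\big),$$

$$D^i_\ell=\mathrm{KL}\big(\mathbb P_\ell(Z^i_\ell\in\cdot\mid\mathcal G_{\ell+1})\,\big\|\,\gamma_n\big).$$

**Lemma 3.9.** *For each $\ell\in[L]$ there is a random weight $\omega_\ell\in[0,1]$ such that:*

*(a) $\mathbb E_\ell\,\omega_\ell\ge1-\ell/(25L)$.*

*(b) For every $\mathcal G_\ell$-measurable $v\in[d_\ell]^{k_\ell}$, we have $\mathbb E_\ell[\omega_\ell\mathbf 1\{\theta_{\ell,c}=v_c\text{ for some }c\}]\le3k_\ell/d_\ell$.*

*(c) If $\ell<L$, then $\omega_\ell$ is $\mathcal G_{\ell+1}$-measurable and $\mathbb E_\ell[\omega_\ell\sum_iD^i_\ell]\le C_2L^2h$.*

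Part (b) says that layer $\ell$ is still hidden after $\ell-1$ rounds. Part (c) says that round $\ell$ therefore reveals little about $Z_\ell$, which keeps the next layer hidden. Failure probabilities add across layers and constants do not compound, so $T$ may grow.

## 4 Illustrative Examples

In this section $p$ is a fixed power of $N$ with exponent greater than 9, and $b\ge C\mathcal L$ is polylogarithmic in $N$. We write $\approx$ for equality up to polylogarithmic factors. Thus $h\approx n+m$.

### 4.1 The $\ell_1$ Ball

For $q=1$, the recursion (1.2) gives

$$E_T=\frac1h\Big(\frac h{\sqrt n}\Big)^{2^{-T}}.$$

Since $\sqrt N\le h\le2N$, we have $E_T\le CN^{-1/2}$ once $T\ge\log_2\log N$. The same number of rounds, plus one, works for $q<1$. Indeed, $E_t$ is then no larger than for $q=1$, and $E_{T-1}\le C/h$ implies $E_T\le CN^{-a}$.

**Corollary 4.1.** *Let $q=1$ and $m=n$. For polylogarithmic $T$ the minimax risk is $\approx n^{-1+2^{-T-1}}$. Algorithm 1 attains risk $\approx N^{-1/2}$ with $\lceil\log_2(\log n/\log\log n)\rceil$ rounds, without Assumption 3.2. For each fixed $A$, any protocol with risk at most $N^{-1/2}\log^AN$ on regular Gaussian models needs at least $\log_2(\log n/\log\log n)-O_A(1)$ rounds.*

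This follows from Theorems 3.3 and 3.5, because $n^{2^{-T-1}}$ is polylogarithmic exactly when $2^{-T}\log n=O(\log\log n)$.

For $m=n^\zeta$ with $\zeta\ne1$, comparing the exponents of $E_T$ and $N^{-1/2}$ gives the condition

$$2^{-T}\big(2\max\{1,\zeta\}-1\big)\le|1-\zeta|,$$

which yields the entries of Table 1. In particular, one round suffices exactly when $\zeta\le1/2$.

### 4.2 The $\ell_q$ Balls with $q<1$

For $m=n$ we have $E_T\approx n^{-(a+\dots+a^{T+1})}$, while the centralized rate is $\approx n^{-2a}$. So $T$ rounds suffice exactly when $a+\dots+a^T\ge1$. One round never suffices. Two rounds suffice exactly when $q\le3-\sqrt5$, and the required number tends to infinity as $q\to1$.

### 4.3 Exact Sparsity

Theorem 3.4 also applies to $s$-sparse vectors. For $L\le s\le n$, take $k_\ell=k=\lfloor s/L\rfloor$ and equality on the left of (3.1). Every $(T,b)$ protocol then has error at least

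$$\frac14\cdot\frac{k}{\Lambda n}\Big(\frac k{\Lambda h}\Big)^T$$

on some $s$-sparse regular Gaussian model, with probability at least $0.9$. When $m=n$ and $n\approx s$, reaching the centralized rate therefore takes $\Omega(\log m/\log\log m)$ rounds. If the sample size requirement of Wang et al. (2016) is lowered to nearly linear in $s$, their $O(\log m)$ round count can improve by at most a doubly logarithmic factor.

## 5 Conclusion and Discussion

Under weak sparsity, a shifted lasso with forwarded observations is optimal in every round among all protocols, up to logarithmic factors. The price of communication is at most doubly logarithmic in rounds, and on the $\ell_1$ ball this price is unavoidable.

Three questions remain. The logarithmic factors in our two bounds do not match. The lower bound requires $p\gtrsim L^5N^9$, an exponent we have not optimized. Finally, we have treated only the squared loss.

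## A Appendix

### A.1 Proof of Theorem 3.3

Let $h'$ be the number of vectors in $\widetilde\Sigma$, and $N'$ the number of observations in $g$. For $t\ge1$ we have $h'\ge ch/((T+1)\mathcal L)$ and $N'\ge N/(2(T+1))$. For $t=0$ both equal $n'$.

Write $\Delta=\widehat\beta_{t-1}-\beta^*$, which is independent of batch $t$. Before rounding, the gradient at $\beta^*$ of the smooth part of (2.1) is

$$g-\widetilde\Sigma\Delta=(\widehat\Sigma-\widetilde\Sigma)\Delta-X^T\epsilon/N',$$

where $\widehat\Sigma=X^TX/N'$ is formed from all $N'$ observations. Bernstein's inequality and a union bound give

$$\|g-\widetilde\Sigma\Delta\|_\infty^2\le C\mathcal L\big(\|\Delta\|_\Sigma^2/h'+1/N'\big).\tag{A.1}$$

The matrix deviation inequality (Vershynin, 2018, Section 9.1), applied to the $\ell_1$ ball, gives

$$\|v\|_\Sigma^2\le2\|v\|_{\widetilde\Sigma}^2+C(\mathcal L/h')\|v\|_1^2\quad\text{for all }v.\tag{A.2}$$

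With probability at least $1-1/p$, both bounds hold in all rounds and no transmitted number is clipped. Rounding then changes the objective by at most $1/(2N)$ on the $\ell_1$ ball. It changes an iterate by at most $p(Np)^{-3}$ in $\|\cdot\|_\Sigma$, which is negligible below.

We prove by induction that $\|\widehat\beta_t-\beta^*\|_\Sigma^2\le C_3\lambda_t^{2a}$, with $C_3$ independent of $C_1$. Write $\lambda=\lambda_t$. Since $h\ge\sqrt N$ and $a\ge1/2$, we have $u_{t-1}^a/h\le u_t$ and $u_t^{q/2}\ge1/h$ for $t\ge1$. Also $1+2a/q=2/q$. For $C_1$ large, (A.1) and the induction hypothesis therefore give

$$\|g-\widetilde\Sigma\Delta\|_\infty\le\lambda/2,\qquad\mathcal L/h'\le c\lambda^q,\tag{A.3}$$

with $c$ as small as we wish. For $t=0$, (A.3) follows from $\|\beta^*\|_\Sigma\le1$.

Let $V=\widehat\beta_t-\beta^*$. Since $\beta^*$ is feasible and $1/N\le\lambda^{2-q}$,

$$\tfrac12\|V\|^2_{\widetilde\Sigma}\le\tfrac\lambda2\|V\|_1+\lambda\big(\|\beta^*\|_1-\|\widehat\beta_t\|_1\big)+\lambda^{2-q}.$$

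For $q=1$ the right side is at most $3\lambda$, and (A.2) and (A.3) give $\|V\|_\Sigma^2\le C\lambda$.

For $q<1$, let $S=\{j:|\beta_j^*|>\lambda\}$. Then $|S|\le\lambda^{-q}$ and $\|\beta^*_{S^c}\|_1\le\lambda^{1-q}$, so

$$\tfrac12\|V\|_{\widetilde\Sigma}^2+\tfrac\lambda2\|V\|_1\le U:=2\lambda^{a}|V|+3\lambda^{2a}.$$

By (A.2) and (A.3), $\|V\|_\Sigma^2\le4U+Cc\,\lambda^{-2a}U^2$. Assumption 3.2 gives $|V|^2\le2\|V\|_\Sigma^2$. For small $c$ we obtain $\|V\|_\Sigma^2\le C\lambda^{2a}$.

Finally, $\lambda_T^{2a}=\Gamma^{2/q-1}\max\{N^{-a},E_T\}$. □

### A.2 Proof of Lemma 3.6

By (3.1), $\tau_\ell/\tau_{\ell-1}\le\Lambda^{-1/2}\le1/6$. Put $\alpha_{L+1}=\tau_{L+1}=0$ and, going backwards,

$$\alpha_\ell=(\tau_\ell-\alpha_{\ell+1}\tau_{\ell+1})/\tau_{\ell-1}\in(0,\tau_\ell/\tau_{\ell-1}].$$

Take $\rho_1=2\alpha_1$ and $\rho_\ell=2\sqrt2\alpha_\ell$ for $\ell\ge2$. Each layer has identity covariance. The only other nonzero covariances are

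$$\mathbb E\,y\mathbf x_1=\alpha_1\mathbf u_1,\qquad\mathbb E\,\mathbf x_{\ell-1}\mathbf x_\ell^T=\alpha_\ell\mathbf u_{\ell-1}\mathbf u_\ell^T.$$

Hence $\|\Sigma-I\|_{\rm op}\le1/3$. The identities $\tau_\ell=\alpha_\ell\tau_{\ell-1}+\alpha_{\ell+1}\tau_{\ell+1}$ say exactly that $\Sigma\beta^*=\mathbb E\,y\mathbf x$. The noise variance is at most $\mathbb Ey^2=1$. □

### A.3 Proof of Lemma 3.7

When $F\ne0$, the ratio in (3.3) is at most 8, so $F\le16$. Also $F\le x_{\nu'}(g^j)\prod_{i\ne j}x_{\nu_i}(g^i)$. Under $\gamma_{mn}$ these factors are independent and have mean at most 1.

As a function of $g$, $\log M_r(z,g)$ is a fixed quadratic plus an affine function. Hence $\{\min\{M_r(z,\cdot),2\}:z\in\mathbb R^n\}$ is a bounded VC-subgraph class of dimension $O(n)$. By the covering bound for such classes (van der Vaart and Wellner, 1996, Section 2.6) and Dudley's integral, its restriction to any $d$ points has Gaussian width at most $C\sqrt{nd}$. Taking mixtures does not increase the width, so the same bound holds for $\{x_\nu\}$.

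Fix $j$. The map $(x,x')\mapsto\varphi(x)x'/x^j$ on $[0,2]^{m+1}$ is continuous and has partial derivatives bounded by an absolute constant. To see this, note that it vanishes unless all $x^i>1/4$, and that the first factor of $\varphi$ is constant for $P\ge2$. The map is therefore $C\sqrt m$-Lipschitz.

Apply the Sudakov–Fernique inequality, comparing with the process that gives an independent Gaussian multiplier to each of the $m+1$ arguments at each point. This yields

$$\mathbb E\sup_F\sum_v\zeta_vF(g_v)\le C\sqrt m\,(m+1)\sqrt{nd}$$

for this $j$. The supremum is $16\sqrt d$-Lipschitz in $\zeta$. By Gaussian concentration and symmetry, the second moment of the supremum of absolute values is at most $Cm^3nd$. Summing over $j$ finishes the proof. □

### A.4 Proof of Lemma 3.8

Let $\kappa=8\log p$, so $\kappa r^2(K+n)\le1/40$. Write

$$x^i=x_{\nu_i}(g^i),\qquad X^i=\int M_r(z,g^i)\,\nu_i(dz),\qquad X=\prod_iX^i.$$

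Then $X=U_rf$, where $U_r$ is the Gaussian noise operator and $f\le e^K$ is a probability density. Each $X^i$ has the same form.

We use two published inequalities for $f\ge0$:

- Nelson (1973): $\|U_rf\|_t\le\|f\|_{1+r^2(t-1)}$ for $t>1$.
- Borell (1982): $\|U_rf\|_t\ge\|f\|_{1-r^2(1-t)}$ for $t<1$.

Since $\int f=1$ and $f\le e^K$, they give

$$\|X\|_2\le e^{r^2K}\le2,\qquad\mathbb EX^\kappa\le e^{\kappa^2r^2K},\qquad\mathbb EX^{-\kappa}\le e^{4\kappa^2r^2K}.$$

The same bounds hold for each $X^i$. By Markov's inequality, each of the events $X>2$, $X<2/3$ and $X^i<2/3$ has probability at most $e^{-0.3\kappa}$.

A Gaussian integral gives

$$\int M_r(z,g)^\kappa\,\gamma_n(dg)\le\exp\big(\kappa r^2n+\kappa^2r^2|z|^2/2\big).$$

We have $\int e^{|z|^2/4}d\nu_i\le e^K2^{n/2}$, and $\kappa^2r^2/2\le1/4$ because $n\ge\log p$. Jensen's inequality now yields

$$\iint M_r^\kappa\,d\gamma_n\,d\nu_i\le e^{3\kappa^2r^2(K+n)}\le e^{3\kappa/40}.$$

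Since $(M-2)_+\le2^{1-\kappa}M^\kappa$, it follows that $\mathbb E(X^i-x^i)\le2e^{-0.6\kappa}$.

Let $\Omega$ be the event that $X\in[2/3,2]$, all $X^i\ge2/3$, and $\sum_i(X^i-x^i)\le1/p$. Then $\mathbb P(\Omega^c)\le5me^{-0.3\kappa}$. On $\Omega$, all $x^i\ge1/2$, and

$$2\ge\prod_ix^i\ge X(1-1.5/p)\ge1/2,$$

so $\varphi(x)=\prod_ix^i$. As $\mathbb EX=1$,

$$\mathbb E\varphi(x)\ge1-\|X\|_2\,\mathbb P(\Omega^c)^{1/2}-1.5/p\ge1-6\sqrt m/p .\qquad□$$

### A.5 Proof of Lemma 3.9

We argue by induction on $\ell$, with $\omega_0=1$. Write $k=k_\ell$, $d=d_\ell$, $\theta=\theta_\ell$, $Z^i=Z^i_{\ell-1}$ and $\delta=1/(100Lk)$. Since $k\le2N$, we have $kd\ge p/(2L)$ and $d\ge C_0L^4N^8/4$.

Two facts will be used throughout.

First, under $\mathbb P_{\ell-1}$ the vector $\theta$ is uniform and independent of the data and of $\mathcal G_\ell$. Given $\mathcal G_\ell$, the variables of different machines are independent. This is because fixing a transcript imposes a separate constraint on each worker's data.

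Second, the master's posterior for $Z^1_t$ given $\mathcal G_{t+1}$ under $\mathbb P_t$ is $\mathcal N(W^1_t\mathbf u_t/\sqrt2,\,I/2)$, with $y^1$ in place of $W^1_t\mathbf u_t$ when $t=0$. Hence

$$\mathbb E_tD^1_t\le n/2.\tag{A.4}$$

**Step 1: bounded posterior densities.** Let $f_i$ be the density, relative to $\gamma_n$, of $Z^i$ given $\mathcal G_\ell$ under $\mathbb P_{\ell-1}$. Define the label $J_i=\lceil\log_+f_i(Z^i)\rceil$, and let $\mathcal G^+$ be $\mathcal G_\ell$ enlarged by all labels.

Given $\mathcal G^+$, the machines remain independent under $\mathbb P_{\ell-1}$. The conditional law $\mu_i$ of $Z^i$ has density at most $e^{K_i}$, where $K_i=J_i+\log(1/\pi_i(J_i))$ and $\pi_i$ is the law of $J_i$ given $\mathcal G_\ell$.

The conditional mean of $J_i$ is at most $D^i_{\ell-1}+1+1/e$. The entropy of a nonnegative integer variable is at most its mean plus $1/2$. Therefore

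$$\mathbb E_{\ell-1}[K_i\mid\mathcal G_\ell]\le2D^i_{\ell-1}+4 .$$

If $\ell=1$, then $K_i=0$ for every worker, and (A.4) covers the master. If $\ell\ge2$, we use part (c) of the induction hypothesis. In both cases

$$\mathbb E_{\ell-1}\Big[\omega_{\ell-1}\sum_iK_i\Big]\le C_4L^2H_\ell.$$

With $K^*=100C_4L^3H_\ell$, Markov's inequality and part (a) give

$$\mathbb P_{\ell-1}\Big(\sum_iK_i>K^*\Big)\le\frac{\ell-1}{25L}+\frac1{100L}.$$

**Step 2: the good event.** Let $G_{c,v}=(G^i_{c,v})_{i\le m}$ collect column $v$ of block $c$ of the matrices $\xi^i_\ell$. Under $\mathbb P_{\ell-1}$ these are independent with law $\gamma_{mn}$. Put

$$r=\rho_\ell/\sqrt k,\qquad s_c^2=1-cr^2\ge3/4,\qquad r_c=r/s_{c-1}.$$

Let $\mathcal E\in\mathcal G^+$ be the event that $\sum_iK_i\le K^*$ and

$$\sup_{F\in\mathcal F_{r_c}}\Big|\frac1d\sum_vF(G_{c,v})-\int F\,d\gamma_{mn}\Big|\le\delta\quad\text{for all }c\in[k].\tag{A.5}$$

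By symmetrization and Lemma 3.7, (A.5) fails with probability at most $CkN^2/(\delta\sqrt d)\le1/(100L)$. Hence

$$\mathbb P_{\ell-1}(\mathcal E)\ge1-\frac{\ell-1}{25L}-\frac1{50L}.$$

**Step 3: the weight.** Define

$$A^i_c(z)=\frac{z-r\sum_{c'<c}G^i_{c',\theta_{c'}}}{s_{c-1}},\qquad M^i_c(z)=M_{r_c}\big(A^i_c(z),G^i_{c,\theta_c}\big),\qquad\overline M{}^i_c=\min\{M^i_c,2\}.$$

By telescoping, $\prod_{c'\le c}M^i_{c'}$ is the density of $\mathcal N(r\sum_{c'\le c}G^i_{c',\theta_{c'}},s_c^2I)$ relative to $\gamma_n$. In particular,

$$\frac{d\mathbb P_\ell}{d\mathbb P_{\ell-1}}=\prod_{i,c}M^i_c(Z^i).$$

Let

$$x^i_c=\frac{\int\prod_{c'\le c}\overline M{}^i_{c'}\,d\mu_i}{\int\prod_{c'<c}\overline M{}^i_{c'}\,d\mu_i},\qquad x_c=(x_c^i)_{i\le m}.$$

Then $x_c^i=x_{\nu^i_c}(G^i_{c,\theta_c})$, with kernel parameter $r_c$. Here $\nu^i_c$ is the law of $A^i_c(z)$ when $z$ is drawn from $\mu_i$ tilted by $\prod_{c'<c}\overline M{}^i_{c'}$. It depends on $\theta$ only through $\theta_{<c}$. Set

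$$\omega_\ell=\mathbf 1_{\mathcal E}\prod_{c\le k}\Bigg[\varphi(x_c)\prod_{i\le m}\frac{\overline M{}^i_c(Z^i)}{x^i_c\,M^i_c(Z^i)}\Bigg].$$

This lies in $[0,1]$, and it is $\mathcal G_{\ell+1}$-measurable when $\ell<L$.

Change measure to $\mathbb P_{\ell-1}$ and integrate out the $Z^i$. For any nonnegative function $Y$ of $\mathcal G^+$ and $\theta$, we obtain

$$\mathbb E_\ell[\omega_\ell Y]=\mathbb E_{\ell-1}\Big[\mathbf 1_{\mathcal E}\,d^{-k}\sum_\theta Y\prod_c\varphi(x_c)\Big].\tag{A.6}$$

If $Y$ also depends on the variables of one machine $j$, we integrate out only the other machines. Then (A.6) holds with $\varphi(x_c)$ replaced by

$$F_c=\varphi(x_c)\,\overline M{}^j_c(Z^j)/x^j_c.\tag{A.7}$$

For fixed $\theta_{<c}$, both $\varphi(x_c)$ and $F_c$ are functions in $\mathcal F_{r_c}$ evaluated at $G_{c,\theta_c}$. For the first take $\nu'=\nu_c^j$ in (3.3), and for the second take a point mass. On $\mathcal E$, their averages over $\theta_c$ are therefore at most $1+\delta$.

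**Step 4: parts (a) and (b).** Work on $\mathcal E$, and fix $\theta_{<c}$ such that $\varphi(x_{c'})>0$ for all $c'<c$. Then $\prod_ix^i_{c'}>1/4$ for these $c'$. Since $\overline M\le M$, the measure $\bigotimes_i\nu^i_c$ has density at most $e^{K^*}4^k$ relative to $\gamma_{mn}$.

By (3.1) and Lemma 3.6, $r_c^2\le11/(\Lambda H_\ell)$. Also $k\le H_\ell$ and $n\le H_\ell$. For $C_0$ large, Lemma 3.8 thus applies with $K=K^*+k\log4$. Together with (A.5), it shows that the average of $\varphi(x_c)$ over $\theta_c$ is at least $1-\delta-6\sqrt m/p\ge1-2\delta$.

Taking $Y=1$ in (A.6) gives

$$\mathbb E_\ell\omega_\ell\ge\mathbb P_{\ell-1}(\mathcal E)(1-2\delta)^k\ge1-\frac\ell{25L},$$

which is (a).

For (b), take $Y=\mathbf 1\{\theta_c=v_c\}$ and sum over $\theta$ from the last block to the first. Block $c$ contributes at most $2/d$, and every other block at most $1+\delta$. A union bound over $c$ gives $3k/d$.

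**Step 5: part (c).** The master is covered by (A.4), so fix a worker $j$. Let $\eta$ be the conditional law of $W^j_\ell$ given $\mathcal G_{\ell+1}$.

Under both $\mathbb P_\ell$ and $\mathbb P_{\ell-1}$, the variables $O^j_t$ for $t\ge\ell$ and $\xi^j_t$ for $t\ge\ell+2$ are standard Gaussian. They are independent of all indices $\theta_t$ and all other variables. Conditioning on $\mathcal G_{\ell+1}$ restricts them to the set that is consistent with the messages of worker $j$. So $\eta$ is the same under both laws, and it is a function of $\Pi_{\ell-1}$ and the variables of machine $j$ only.

With everything else fixed, the consistent sets form a partition into at most $2^{\ell bp}$ cells. Hence, writing $\gamma$ for the standard Gaussian law on these matrices,

$$\mathbb E_{\ell-1}\mathrm{KL}(\eta\|\gamma)\le Lbp .$$

Talagrand's (1996) inequality states that there is a coupling $(W,W')$ of $\eta$ and $\gamma$ with $\mathbb E|W-W'|^2\le2\,\mathrm{KL}(\eta\|\gamma)$. We write $\mathbb E'$ for expectation over this coupling.

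Under $\mathbb P_\ell$, the noise $g^j_\ell$ is independent of $W^j_\ell$ and $\mathcal G_{\ell+1}$. Also $W'\mathbf u_\ell\sim\gamma_n$. Convexity of relative entropy gives

$$D^j_\ell\le\tfrac12\,\mathbb E'|(W-W')\mathbf u_\ell|^2.\tag{A.8}$$

On $\mathcal E$, define a probability measure $Q$ on $\theta$ by the transition probabilities

$$p_c(v)=\frac{F_c(v)}{(1+\delta)d}+\frac{t_c}d .$$

Here $F_c(v)$ is (A.7) with $\theta_c=v$, and $t_c\in[0,1]$ is chosen so that $p_c$ sums to one. Then $p_c\le17/d$, and $d^{-k}\prod_cF_c\le(1+\delta)^kQ(\theta)\le2Q(\theta)$.

Let $W_c$ be block $c$ of $W$, with columns $W_{c,v}$. The conditional mean $W_cp_c=\sum_vp_c(v)W_{c,v}$ satisfies

$$|W_cp_c|^2\le\Xi_c(W):=2\sup_{F\in\mathcal F_{r_c}}\Big|\frac1d\sum_vF(G_{c,v})W_{c,v}\Big|^2+2\Big|\frac1d\sum_vW_{c,v}\Big|^2 .$$

Put $\Delta=W-W'$, so that $\Delta\mathbf u_\ell=k^{-1/2}\sum_c\Delta_{c,\theta_c}$. Under $Q$, the terms $\Delta_{c,\theta_c}-\Delta_cp_c$ are martingale differences. Their total second moment is at most $17|\Delta|^2/d$. Applying Cauchy–Schwarz to the sum of the conditional means gives

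$$\mathbb E_Q|\Delta\mathbf u_\ell|^2\le\frac{34}{kd}|\Delta|^2+4\sum_c\big(\Xi_c(W)+\Xi_c(W')\big).\tag{A.9}$$

The right side no longer depends on $Q$.

After averaging under $\mathbb P_{\ell-1}$, each of $W$ and $W'$ is a standard Gaussian matrix independent of $\xi_\ell$. For $W$ this holds because $\eta$ is the conditional law of $W^j_\ell$ given a $\sigma$-field containing $\xi_\ell$. Lemma 3.7, applied to each of the $n$ rows, bounds the mean of each $\Xi_c$ by $CnN^4/d\le1/k$.

Combining (A.6)–(A.9),

$$\mathbb E_\ell[\omega_\ell D^j_\ell]\le\frac{68Lbp}{kd}+8\le144L^2b .$$

Summing over workers and adding (A.4) proves (c) with $C_2=144$. This constant does not depend on $\ell$ or $K^*$, so the induction closes. □

### A.6 Proof of Theorem 3.4

The output is $\mathcal G_L$-measurable. In each block $c$ of layer $L$, let $v_c$ be a position maximizing $(-1)^{L-1}\widehat\beta$. If $v_c\ne\theta_{L,c}$, the squared error in that block is at least $\tau_L^2/(2k_L)$.

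By parts (a) and (b) of Lemma 3.9, all blocks are guessed wrongly with probability at least $1-1/25-3k_L/d_L\ge0.9$. On that event,

$$\|\widehat\beta-\beta^*\|_\Sigma^2\ge\tfrac12|\widehat\beta-\beta^*|^2\ge\tau_L^2/4.$$

This holds for every value of the randomness that we fixed. It therefore holds on average over that randomness, and then for some value of $(\theta_1,\dots,\theta_L)$. □

### A.7 Proof of Theorem 3.5

Let $A=(2L\Lambda)^{2/q}$. First suppose that $E_t\le E_{t-1}/\Lambda$ for all $1\le t\le T$. Choose

$$\tau_\ell^2=\frac{E_{\ell-1}}A,\qquad k_1=\lceil\Lambda n^{q/2}\rceil,\qquad k_\ell=\Big\lceil\Lambda\frac{hE_{\ell-1}}{E_{\ell-2}}\Big\rceil=\big\lceil\Lambda(h/E_{\ell-2})^{q/2}\big\rceil\quad(\ell\ge2).$$

Condition (3.1) holds, where for $\ell=1$ we use $n\ge\Lambda^2$. Group $\ell$ contributes

$$\tau_\ell^qk_\ell^{a}\le A^{-q/2}(2\Lambda)^a\le1/L$$

to $\|\beta^*\|_q^q$. So $\|\beta^*\|_q\le1$, and Theorem 3.4 gives the lower bound $E_T/(4A)$.

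The same choice for a single machine with $N$ observations and no rounds gives the lower bound $N^{-a}/(4A)$. This bound applies to every protocol, whether or not the supposition holds.

It remains to treat the case $E_t>E_{t-1}/\Lambda$ for some $1\le t\le T$. By (1.2), this means $E_{t-1}^{q/2}<\Lambda h^{-a}$. The sequence $E_t$ is nonincreasing and $h^2\ge N$, so

$$E_T\le E_{t-1}<\Lambda^{2/q}h^{-2a/q}\le AN^{-a}.$$

In both cases the error is at least $\max\{N^{-a},E_T\}/(4A^2)$. □

## References

Acharya, J., De Sa, C., Foster, D. and Sridharan, K. (2019). Distributed learning with sublinear communication. arXiv:1902.11259.

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. arXiv:1506.07216.

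Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. arXiv:1803.01420.

Duchi, J., Ruan, F. and Yun, C. (2018). Minimax bounds on stochastic batched convex optimization. *COLT*.

Fan, J., Guo, Y. and Wang, K. (2023). Communication-efficient accurate statistical estimation. *JASA*.

Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA*.

Lee, J., Liu, Q., Sun, Y. and Taylor, J. (2017). Communication-efficient sparse regression. *JMLR*.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*

Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

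Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*

Pan, R., Ren, T., Guo, B., Li, F., Li, G. and Wang, H. (2022). A note on distributed quantile regression by pilot sampling and one-step updating. *J. Bus. Econom. Statist.*

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. arXiv:1311.3494.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Sun, Y., Maros, M., Scutari, G. and Cheng, G. (2022). High-dimensional inference over networks: linear convergence and statistical guarantees. Preprint.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

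van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2016). Efficient distributed learning with sparsity. arXiv:1605.07991.

Woodworth, B., Wang, J., Smith, A., McMahan, B. and Srebro, N. (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.

Woodworth, B., Bullins, B., Shamir, O. and Srebro, N. (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.
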